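# Local Lipschitzian Pseudomonotone Mappings on Sobolev Spaces $H^s$ Are Monotone or Concentrated at One Point

Claude

*Autonomous unpublished manuscript*

**Abstract:** Extragradient methods are often analyzed for mappings that are Lipschitzian and pseudomonotone on a whole Hilbert space. We determine which nonmonotone mappings of this kind can be local, as superposition and differential operators are. On a Sobolev space $H^s$ in $d$ variables, $s\ge0$, a local Lipschitzian mapping that is quasimonotone on the whole space is either monotone or a finite-dimensional mapping of the derivatives at a single point. If $s\le d/2$, only the first alternative occurs, and continuity suffices. For periodic differential operators of order $2k$ in divergence form, with $C^1$ coefficients of unrestricted growth, quasimonotonicity implies monotonicity if and only if $2k\le d$. As an application, the weak lower semicontinuity condition of Ceng and Yao is not needed to identify weak cluster points when their Lipschitzian pseudomonotone mapping is local.

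**Keywords:** variational inequality problem; pseudomonotone mapping; quasimonotone mapping; local operator; Sobolev space

**MSC:** 47H05; 47H30; 47J20; 46E35

## 1. Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set with metric projection $P_C$, and $A:H\to H$ a mapping. The variational inequality problem (VIP) asks for $x^*\in C$ with $\langle Ax^*,x-x^*\rangle\ge0$ for every $x\in C$. Its solution set is written $\mathrm{VI}(C,A)$.

Korpelevich's extragradient method [1] was designed for monotone $A$, and many of its descendants have been extended to pseudomonotone $A$; see, e.g., [2]. In 2021, Ceng and Yao [3] proved strong convergence of two Mann-type inertial rules for a VIP coupled with fixed-point problems, one of them for a quasi-nonexpansive mapping $T$. They assume that $A$ is Lipschitzian and pseudomonotone on $H$, and that

$$\{x_n\}\subset C,\quad x_n\rightharpoonup z\quad\Longrightarrow\quad\|Az\|\le\liminf_{n\to\infty}\|Ax_n\|.\tag{1}$$

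They give two illustrations. In the first, $H=\mathbf R$, $A$ is not monotone, and $Tx=\frac x2\sin x$ is not nonexpansive. In the second, $H=L^2([0,1])$ and all mappings act pointwise, but now $A$ is monotone and $T$ is nonexpansive.

For $T$ this loss of generality is avoidable. The mapping $(Tx)(t)=\frac12x(t)\sin x(t)$ is quasi-nonexpansive and not nonexpansive on $L^2([0,1])$, and $I-T$ is demiclosed at zero because $\|x-Tx\|\ge\frac12\|x\|$. We ask whether the loss is avoidable for $A$: *can a superposition operator, a differential operator, or any other local mapping be Lipschitzian and pseudomonotone without being monotone?*

Quasimonotonicity is known to force monotonicity for affine mappings on the whole space (see [4]), and for mappings with sufficiently many quasimonotone translates [5,6]. Closest to our question is the theory of separable sums, due to Debreu and Koopmans [7] and Crouzeix and Lindberg [8] for functions, and to Crouzeix and Hassouni [9] for operators. It shows that a nonmonotone summand must be compensated by the other summands. This idea settles the case of superposition operators, and Lemma 3 below is a version of it. However, it requires independent blocks of variables. Derivatives couple neighboring regions, and Example 3 shows that this coupling does produce nonmonotone pseudomonotone differential operators.

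Our main result, Theorem 2, states that the Lipschitz hypothesis of [3] excludes all such examples, in every dimension and for every Sobolev order $s\ge0$. The only nonmonotone local mappings that remain are finite-dimensional ones placed at a single point. Thus the two illustrations in [3] represent the only two possibilities.

Section 2 contains definitions and two elementary lemmas. The monotonicity criteria are proved in Section 3. Section 4 applies them to the VIP and shows the role of each hypothesis.

## 2. Preliminaries

A mapping $A:H\to H$ is called

(i) $L$-Lipschitzian if $\|Au-Av\|\le L\|u-v\|$ for all $u,v\in H$;

(ii) monotone if $\langle Au-Av,u-v\rangle\ge0$ for all $u,v\in H$;

(iii) pseudomonotone if $\langle Au,v-u\rangle\ge0\Rightarrow\langle Av,v-u\rangle\ge0$ for all $u,v\in H$;

(iv) quasimonotone if $\langle Au,v-u\rangle>0\Rightarrow\langle Av,v-u\rangle\ge0$ for all $u,v\in H$.

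Clearly (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv). We work with (iv), which also covers the function $\frac1{1+|\sin x|}-\frac1{1+|x|}$ of ([3], Example 2). That function is nonnegative, hence quasimonotone, but it violates (iii) at $u=0$, $v=-1$.

For quasimonotone $A$, the function $\psi(\sigma)=\langle A(u+\sigma h),h\rangle$ cannot pass from a positive to a negative value as $\sigma$ increases. This gives the usual first-order condition (cf. [4]):

$$\psi(0)=0\ \text{ and }\ \psi'(0)\text{ exists}\quad\Longrightarrow\quad\psi'(0)\ge0.\tag{2}$$

From now on, $D$ is either the torus $\mathbf T^d=\mathbf R^d/\mathbf Z^d$ or a nonempty open subset of $\mathbf R^d$. Fix an integer $m\ge1$ and a real number $s\ge0$. For open $U\subset D$ put $\mathcal D(U)=C_c^\infty(U;\mathbf R^m)$, and write $\mathcal D=\mathcal D(D)$. The space $H$ is the closure of $\mathcal D$ in $H^s(\mathbf T^d;\mathbf R^m)$ or $H^s(\mathbf R^d;\mathbf R^m)$, respectively. We often specify $A$ through the functionals $v\mapsto\langle Au,v\rangle$.

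**Definition 1.** *A mapping $A:H\to H$ is local if $\langle Au,v\rangle=\langle Au',v\rangle$ whenever $u,u',v\in\mathcal D$ and $u=u'$ near $\operatorname{supp}v$. Its support $S$ is the set of $\xi\in D$ such that, for every open $U\ni\xi$, there are $u\in\mathcal D$ and $v\in\mathcal D(U)$ with $\langle Au,v\rangle\ne0$.*

A partition of unity shows that

$$\langle Au,v\rangle=0\quad\text{if }u,v\in\mathcal D\text{ and }S\cap\operatorname{supp}v=\emptyset.\tag{3}$$

**Example 1.** *Write $j^ku=(\partial^\alpha u)_{|\alpha|\le k}$. Every mapping of the form*

$$\langle Au,v\rangle=\int_D a(\xi,j^ku(\xi))\cdot j^kv(\xi)\,d\xi\tag{4}$$

*is local. For $k=s=0$ these are the superposition operators on $L^2$. One may also integrate over a subdomain, which covers natural boundary conditions, or against a singular measure.*

**Lemma 1.** *Let $A$ be local and $x\in\mathcal D$.*

(i) *If an open set $U$ meets $S$, then $\langle A(x+f),v\rangle>0$ for some $f,v\in\mathcal D(U)$.*

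(ii) *If $f_1,\dots,f_n\in\mathcal D$ have pairwise disjoint supports, then*
$$A\Big(x+\sum_if_i\Big)-Ax=\sum_i\big(A(x+f_i)-Ax\big).$$

**Proof.** (i) Choose $u\in\mathcal D$ and $v\in\mathcal D(U)$ with $\langle Au,v\rangle>0$. Put $f=\chi(u-x)$, where $\chi\in C_c^\infty(U)$ equals $1$ near $\operatorname{supp}v$.

(ii) By density and a partition of unity, it suffices to test against $v\in\mathcal D$ whose support meets at most one of the sets $\operatorname{supp}f_i$. For such $v$ the identity follows from locality. □

For $\xi\in D$ put
$$J_\xi u=(\partial^\alpha u(\xi))_{|\alpha|<s-d/2}.$$
By the Sobolev embedding theorem, $J_\xi$ is a bounded linear mapping of $H$ onto a Euclidean space $\mathbf R^\nu$. If $s\le d/2$, then $\nu=0$ and $J_\xi=0$. The next fact is standard.

**Lemma 2.** *The closure of $\mathcal D(D\setminus\{\xi\})$ in $H$ is $\ker J_\xi$.*

**Proof.** Let $\ell\in H^*$ vanish on $\mathcal D(D\setminus\{\xi\})$. Then $\ell(v)=\ell(\chi v)$ for any cutoff $\chi$ equal to $1$ near $\xi$. Hence $\ell$ is a distribution of class $H^{-s}(\mathbf R^d)$ supported at $\xi$, and so it is a finite combination of derivatives of $\delta_\xi$ ([10], Theorem 2.3.4). By the Fourier transform, a combination of exact order $j$ lies in $H^{-s}$ only if $j<s-d/2$. Thus $\ell$ vanishes on $\ker J_\xi$, and the Hahn–Banach theorem applies. □

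## 3. Local Mappings and Monotonicity Criteria

Throughout this section, $A:H\to H$ is continuous, local and quasimonotone, with support $S$. If $S=\emptyset$, then $A=0$ by (3), so we assume $S\neq\emptyset$.

**Lemma 3.** *If $x,y\in\mathcal D$ agree on an open set $U$ that meets $S$, then $\langle Ay-Ax,y-x\rangle\ge0$.*

**Proof.** Put $p=\langle Ax,y-x\rangle$ and $q=\langle Ay,y-x\rangle$, and suppose that $q<p$. Interchanging $x$ and $y$ replaces $(p,q)$ by $(-q,-p)$, so we may assume $q<0$. Choose $c>0$ with $-p<c<-q$. Take $f,v\in\mathcal D(U)$ from Lemma 1 (i), and set
$$w(t)=\langle A(x+f+tv),v\rangle=\langle A(y+f+tv),v\rangle .$$
This function is continuous, and $w(0)>0$.

Suppose $w(t)>0$. Put $\theta=c/w(t)$, $u=x+f+tv$ and $u'=y+f+(t+\theta)v$. By locality, $\langle Au,u'-u\rangle=p+c>0$. Hence
$$0\le\langle Au',u'-u\rangle=q+\theta w(t+\theta),$$
that is, $w(t+\theta)\ge(-q/c)\,w(t)$.

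Now let $t_0=0$ and $t_{n+1}=t_n+c/w(t_n)$. Since $-q/c>1$, the values $w(t_n)$ grow at least geometrically. Therefore $\{t_n\}$ converges while $w(t_n)\to\infty$, which contradicts continuity. □

**Theorem 1.** *A continuous, local, quasimonotone mapping $A:H\to H$ is monotone in each of the following cases:*

(i) *$s\le d/2$;*

(ii) *$D=\mathbf T^d$, $s>k+d/2$, and $A$ has the form (4) with $a$ of class $C^1$ and $2k\le d$.*

**Proof.** Fix $\xi\in S$. By Lemma 3,
$$\langle A(u+h)-Au,h\rangle\ge0\quad\forall u\in\mathcal D,\ h\in\mathcal D(D\setminus\{\xi\}).$$
In case (i), Lemma 2 extends this inequality to all $u,h\in H$.

In case (ii), fix $u\in\mathcal D$. The quadratic form
$$Q_u(h)=\frac{d}{dt}\langle A(u+th),h\rangle\Big|_{t=0}\tag{5}$$
is continuous in the $H^k$ norm and nonnegative on $\mathcal D(D\setminus\{\xi\})$. By Lemma 2 with $k$ in place of $s$, it is nonnegative on $\mathcal D$. Integration along segments and density give monotonicity. □

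When $s>d/2$, a direction $h$ cannot in general be made to vanish near a point by a small perturbation. The next lemma overcomes this. Its proof perturbs a nonmonotone configuration in many disjoint regions. Quasimonotonicity forces each perturbation to have a large effect in the direction $h$, whereas Lemma 3 and the Lipschitz condition bound their combined effect.

**Lemma 4.** *If $A$ is $L$-Lipschitzian and $S$ is infinite, then $A$ is monotone.*

**Proof.** Suppose not. By density there are $x,h\in\mathcal D$ such that $\varphi(\sigma)=\langle A(x+\sigma h),h\rangle$ satisfies $\varphi(1)<\varphi(0)$.

Since $S$ is infinite, there are pairwise disjoint open sets $U_0,U_1,U_2,\dots$, each meeting $S$. Take $\chi\in C_c^\infty(U_0)$ equal to $1$ near some point of $S$, and put
$$\tilde h=(1-\chi)h,\qquad\Lambda=1+L\|\tilde h\|^2,\qquad V=\operatorname{span}\bigcup_{i\ge1}\mathcal D(U_i).$$
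Note that $\tilde h=h$ on $U_i$ for $i\ge1$. By Lemma 3,
$$A\text{ is monotone on }u+\mathbf R\tilde h+V\quad\forall u\in\mathcal D.\tag{6}$$
Since $h-\tilde h\in\mathcal D(U_0)$, locality gives
$$\langle A(u+f)-Au,\tilde h\rangle=\langle A(u+f)-Au,h\rangle\quad\forall u\in\mathcal D,\ f\in V.\tag{7}$$

**Step 1.** *We choose a base point, and a line in each region.*

For $i\ge1$, let $\mathcal V_i$ be a countable subset of $\mathcal D(U_i)$ that is dense for the norm of $H$. Each pair $f,v\in\mathcal V_i$ defines two Lipschitz functions on $\mathbf R^2$:
$$N(\sigma,t)=\langle A(x+\sigma h+f+tv),h\rangle,\qquad W(\sigma,t)=\langle A(x+\sigma h+f+tv),v\rangle.$$
By the theorems of Rademacher and Fubini, for almost every $\sigma$ each of these countably many functions is differentiable at $(\sigma,t)$ for almost every $t$. Also $\varphi'<0$ on a set of positive measure. Choose $\sigma_0$ with both properties and replace $x$ by $x+\sigma_0h$. Thus we may assume that $\sigma_0=0$ and $\varphi'(0)=-3\delta<0$.

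For $f\in V$, let $\rho(f)$ be the derivative at $\sigma=0$, when it exists, of
$$\sigma\mapsto\langle A(x+\sigma h+f)-A(x+\sigma h),h\rangle.$$
Then $\rho(f)\le2L\|h\|^2$. By Lemma 1 (ii), $\rho$ is additive over functions supported in distinct $U_i$. Hence only finitely many of the spaces $\mathcal D(U_i)$ contain an $f$ with $\rho(f)>\delta$. We discard these indices.

For each remaining $i\ge1$, Lemma 1 (i) and density provide $f_i,v_i\in\mathcal V_i$ whose functions $N_i,W_i$ satisfy $W_i(0,0)>0$. Call $t$ *regular for $i$* if $N_i$ and $W_i$ are differentiable at $(0,t)$. Almost every $t$ is regular, and at regular $t$,
$$\partial_\sigma N_i(0,t)=\varphi'(0)+\rho(f_i+tv_i)\le-2\delta.\tag{8}$$
We abbreviate $N_i(t)=N_i(0,t)$ and $W_i(t)=W_i(0,t)$. By (6), $W_i$ is nondecreasing.

**Step 2.** *We claim that, with $\gamma=(\sqrt{\Lambda+2\delta}-\sqrt\Lambda)^2$,*
$$N_i(t)^2\,W_i'(t)\ge\gamma\,W_i(t)^2\quad\text{for every regular }t.\tag{9}$$

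Put $u=x+f_i+tv_i$, $b=N_i'(t)+\partial_\sigma W_i(0,t)$ and $c=W_i'(t)\ge0$. For $\theta\in\mathbf R$ and $\sigma>0$, it follows from (6), (7) and locality that
$$\begin{aligned}0&\le\langle A(u+\sigma\tilde h+\sigma\theta v_i)-Au,\ \tilde h+\theta v_i\rangle\\&\le\Lambda\sigma+N_i(t+\sigma\theta)-N_i(t)+\theta\big[W_i(\sigma,t+\sigma\theta)-W_i(0,t)\big].\end{aligned}$$
Dividing by $\sigma$ and letting $\sigma\to0$, we get $\Lambda+b\theta+c\theta^2\ge0$ for all $\theta$. Hence $b^2\le4\Lambda c$.

If $W_i(t)=0$, then (9) is clear. Otherwise take $\theta=-N_i(t)/W_i(t)$, so that $\langle Au,h+\theta v_i\rangle=0$. Applying (2) in the direction $h+\theta v_i$ and using (8), we obtain
$$0\le\partial_\sigma N_i(0,t)+b\theta+c\theta^2\le-2\delta+2\sqrt\Lambda\sqrt{c\theta^2}+c\theta^2.$$
Thus $c\theta^2\ge\gamma$, which is (9).

For $t>0$ define
$$E_i(t)=t\big(W_i(t)-W_i(-t)\big),\qquad G_i(t)=N_i(t)+N_i(-t)-2N_i(0).$$
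On $[0,\infty)$ the function $W_i$ is positive, and so it is strictly increasing there by (9). Consequently $E_i$ is increasing, and
$$0<E_i(t)\le2L\|v_i\|^2t^2,\qquad E_i(2t)\ge2E_i(t).\tag{10}$$
Integrating $W_i'/W_i^2\ge\gamma/N_i^2$ over $[t,2t]$ gives $\max_{[t,2t]}N_i^2\ge\gamma tW_i(t)$. If $W_i(-t)<0$, integration over $[-2t,-t]$ likewise gives $\max_{[-2t,-t]}N_i^2\ge\gamma t|W_i(-t)|$. In all cases,
$$\max_{t\le|\tau|\le2t}N_i(\tau)^2\ge\frac\gamma2E_i(t).\tag{11}$$
In particular, each function $t\mapsto N_i(t)$ is unbounded.

**Step 3.** *We claim that, after discarding one more index, there is a sign $\epsilon\in\{-1,1\}$ with the following property: for every $i$ and all $t\ge t_i$, with $t_i$ large enough,*
$$\epsilon\,G_i(\tau)\ge\tfrac12\sqrt{\gamma E_i(t)}\quad\text{for some }\tau\in[t,2t].\tag{12}$$

Suppose that $N_i$ is unbounded above and $N_j$ is unbounded below, with $i\ne j$. For every large $r$ we can then solve $N_i(t)=r$ and $N_j(t')=\varphi(0)-r$. Lipschitz functions map null sets to null sets, so $r$ can be chosen with $t$ regular for $i$ and $t'$ regular for $j$. Put $u=x+f_i+tv_i+f_j+t'v_j$. By Lemma 1 (ii),
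$$\langle A(u+\sigma h),h\rangle=N_i(\sigma,t)+N_j(\sigma,t')-\varphi(\sigma).$$
At $\sigma=0$ this function vanishes, and by (8) its derivative is at most $-\delta$. This contradicts (2).

Now discard one index. Its function is unbounded above or below, so the remaining $N_i$ are either all bounded below or all bounded above. Choose $\epsilon$ so that every $\epsilon N_i$ is bounded below. Then there are constants $C_i$ with
$$\epsilon\,G_i(\tau)\ge\max\{|N_i(\tau)|,|N_i(-\tau)|\}-C_i.$$
Since $E_i(t)\to\infty$, (12) follows from (11).

**Step 4.** *We claim that, for every finite set $I$ of remaining indices and all $\tau_i>0$,*
$$\Big(\sum_{i\in I}G_i(\tau_i)\Big)^2\le8\Lambda\sum_{i\in I}E_i(\tau_i).\tag{13}$$

Put $u=x+\sum_{i\in I}f_i$ and $v=\sum_{i\in I}\tau_iv_i$. By locality, Lemma 1 (ii) and (7),
$$\begin{aligned}E&:=\sum_{i\in I}E_i(\tau_i)=\langle A(u+v)-A(u-v),v\rangle,\\G&:=\sum_{i\in I}G_i(\tau_i)=\langle A(u+v)+A(u-v)-2Au,\tilde h\rangle.\end{aligned}$$
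For $r\in\mathbf R$, apply (6) to the pairs $(u+v,\,u+r\tilde h)$ and $(u-v,\,u+r\tilde h)$. Adding the two inequalities gives
$$0\le E-rG+2r\langle A(u+r\tilde h)-Au,\tilde h\rangle\le E-rG+2\Lambda r^2.$$
Taking $r=G/(4\Lambda)$ proves (13).

**Step 5.** *We find a scale shared by many regions.*

Call a positive integer $j$ a *level* of $i$ if there is $t\ge t_i$ with
$$2^j\le E_i(t)<2^{j+1}\qquad\text{and}\qquad E_i(2t)\le16E_i(t).$$
Fix $i$ and consider $t=2^l$ for $1\le l\le M$. By (10), the product of the $M$ ratios $E_i(2t)/E_i(t)$ is $O(4^M)$, and each ratio is at least $2$. Hence at most $M/2+O(1)$ of them exceed $16$. Again by (10), distinct $l$ give distinct integers $\lfloor\log_2E_i(2^l)\rfloor$, all at most $2M+O(1)$. Therefore, for large $M$, the index $i$ has at least $M/3$ levels in $\{1,\dots,3M\}$.

Take $9n$ of the remaining indices, and take $M$ large enough for all of them. By the pigeonhole principle, some $j$ is a level of $n$ of these indices. For each of them, (12) provides $\tau_i$ with
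$$\epsilon\,G_i(\tau_i)\ge\tfrac12\sqrt{\gamma2^j},\qquad E_i(\tau_i)\le2^{j+5}.$$
Substitution into (13) yields $\frac14n^2\gamma2^j\le8\Lambda n2^{j+5}$, that is, $n\le1024\Lambda/\gamma$. Since $n$ is arbitrary, this is a contradiction. □

**Theorem 2.** *Let $s\ge0$, and let $A:H\to H$ be local, Lipschitzian and quasimonotone on $H$. If $A$ is not monotone, then $s>d/2$, and there are a point $\xi\in D$ and a Lipschitzian quasimonotone mapping $g:\mathbf R^\nu\to\mathbf R^\nu$ such that*
$$\langle Au,v\rangle=g(J_\xi u)\cdot J_\xi v\quad\forall u,v\in H.\tag{14}$$
*Conversely, (14) always defines a local mapping. It is Lipschitzian, quasimonotone, pseudomonotone or monotone exactly when $g$ has the same property.*

**Proof.** Let $A$ be nonmonotone. Then $s>d/2$ by Theorem 1, and $S=\{\xi_1,\dots,\xi_n\}$ is finite by Lemma 4. By (3), a test function may be cut off to an arbitrarily small neighborhood of $S$ without changing its pairing with any $Au$. Hence, for $u,v\in\mathcal D$, the number $\langle Au,v\rangle$ is a sum of $n$ terms, the $i$th depending only on the germs of $u$ and $v$ at $\xi_i$.

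Suppose $n\ge2$. Choose cutoffs $\chi_i$ with disjoint supports and $\chi_i=1$ near $\xi_i$. For $x,h\in\mathcal D$,
$$\langle A(x+h)-Ax,h\rangle=\sum_{i=1}^n\langle A(x+\chi_ih)-Ax,\chi_ih\rangle.$$
Each summand is nonnegative by Lemma 3, because $\chi_ih$ vanishes near another point of $S$. Thus $A$ is monotone, a contradiction.

So $S=\{\xi\}$, and $\langle Au,v\rangle$ is unchanged when an element of $\mathcal D(D\setminus\{\xi\})$ is added to $u$ or to $v$. By continuity and Lemma 2, it depends only on $J_\xi u$ and $J_\xi v$. Let $R$ be a linear right inverse of $J_\xi$, and define $g$ by $g(p)\cdot q=\langle ARp,Rq\rangle$. This gives (14). The remaining assertions follow directly from (14), since $J_\xi$ is bounded and onto. □

These results go beyond the earlier criteria in two respects.

(i) In contrast to [7–9], the mapping need not split into independent blocks. Theorem 2 allows systems, derivatives of any order and singular coefficients, and it assumes no ellipticity or integral representation.

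(ii) In contrast to [4–6], the mapping need not be affine, and nothing is assumed about its translates.

## 4. Applicability and Sharpness of the Criteria

In [3], condition (1) serves to show that weak cluster points of the iterates solve the VIP ([3], Lemma 10). For local mappings this conclusion holds without (1).

**Corollary 1.** *Let $A:H\to H$ be local, Lipschitzian and pseudomonotone on $H$. Let $y_n=P_C(w_n-\lambda_nAw_n)$ with $\inf_n\lambda_n>0$. If $w_n\rightharpoonup z$ and $w_n-y_n\to0$, then $z\in\mathrm{VI}(C,A)$.*

**Proof.** We have $y_n\rightharpoonup z\in C$. The projection inequality and the Lipschitz condition give
$$\liminf_{n\to\infty}\langle Ay_n,y-y_n\rangle\ge0\quad\forall y\in C.$$
If $A$ is monotone, then $\langle Ay,y-z\rangle\ge0$ for all $y\in C$. Replacing $y$ by $z+t(y-z)$, dividing by $t$ and letting $t\downarrow0$ gives the assertion. Otherwise (14) holds. Then $Ay_n\to Az$ in norm, and we pass to the limit directly. □

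**Example 2.** *The bound $s\le d/2$ in Theorem 1 (i) is sharp.* Let $m=1$ and $s>d/2$, and set
$$\langle Au,v\rangle=(2+\sin u(\xi))\,v(\xi).$$
This mapping is local, Lipschitzian and pseudomonotone, but not monotone. On $H_0^1(0,1)$, Theorem 2 shows that every mapping with these properties has the form $g(u(\xi))v(\xi)$ with a scalar function $g$.

The last two examples use a familiar test (cf. [4]), with $Q_u$ as in (5). Suppose that $A$ is $C^1$ along lines and that, for all $u$ in a convex set $K$,
$$h\ne0,\quad Q_u(h)\le0\quad\Longrightarrow\quad\langle Au,h\rangle\ne0.\tag{15}$$
Then $A$ is pseudomonotone on $K$. Indeed, along a segment in $K$ the function $t\mapsto\langle A(u+th),h\rangle$ has positive derivative at each of its zeros. Below, $\bar h$ denotes the mean of $h$ over $\mathbf T^d$.

**Example 3.** *The bound $2k\le d$ in Theorem 1 (ii) is sharp, and Lipschitz continuity on bounded sets does not suffice in Theorem 2.* Let $D=\mathbf T^d$, $m=1$, $2k>d$ and $s>k+d/2$. By the Sobolev and Poincaré inequalities, there is $\varepsilon\in(0,1]$ such that
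$$\sum_{1\le|\alpha|\le k}\|\partial^\alpha h\|_{L^2}^2\le\varepsilon\quad\Longrightarrow\quad\|h-\bar h\|_\infty\le\tfrac14.$$
Define
$$\langle Au,v\rangle=\int_{\mathbf T^d}\Big(e^{|j^ku|^2}\,j^ku\cdot j^kv-(1+\varepsilon)uv+12v\Big)\,d\xi.$$
Since $H$ embeds compactly in $C^k$, this local mapping is Lipschitzian on bounded sets and satisfies (1). Taking $u=0$ shows that its support is the whole torus. With $\mu=e^{|j^ku|^2}\ge1$, we have
$$Q_u(h)=\int\mu|j^kh|^2+2\int\mu\,(j^ku\cdot j^kh)^2-(1+\varepsilon)\int h^2.$$
In particular $Q_0(1)=-\varepsilon$, so $A$ is not monotone.

We verify (15) with $K=H$. Let $Q_u(h)\le0$ and $\|h\|_{L^2}=1$. Then
$$\sum_{1\le|\alpha|\le k}\|\partial^\alpha h\|_{L^2}^2\le\varepsilon,\qquad\int\mu\,(j^ku\cdot j^kh)^2\le\tfrac12,\qquad\int\mu h^2\le2.$$
After a change of sign of $h$ if necessary, the first inequality gives $\bar h\ge\frac34$ and $h\ge\frac12$ everywhere. The third then gives $\int u^2\le\int\mu\le8$. By the second and the Cauchy–Schwarz inequality,
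$$\langle Au,h\rangle\ge-\sqrt{8\cdot\tfrac12}-2\sqrt8+12\cdot\tfrac34>0.$$
Hence $A$ is pseudomonotone on all of $H$.

**Example 4.** *Pseudomonotonicity on the feasible set alone does not suffice.* Let $H=H^1(\mathbf T^d)$ with $\|u\|^2=\int(u^2+|\nabla u|^2)$, let $C$ be its closed unit ball, and set
$$\langle Au,v\rangle=\int_{\mathbf T^d}(\nabla u\cdot\nabla v-uv+2v)\,d\xi.$$
This mapping is local and Lipschitzian. It is not monotone on $C$, since $Q_u(1)=-1$. If $Q_u(h)\le0$ and $\|h\|_{L^2}=1$, then $\|\nabla h\|_{L^2}\le1$. Therefore $\|h-\bar h\|_{L^2}\le\frac1{2\pi}$ and $|\bar h|\ge\frac34$. For $u\in C$ it follows that $|\langle Au,h\rangle|\ge\frac32-\sqrt2>0$. By (15), $A$ is pseudomonotone on $C$.

**Remark 1.** *For merely continuous local quasimonotone mappings on the torus, the alternative "monotone or supported at one point" holds when $s\le d/2$ (Theorem 1) and fails when $s>d/2+\lfloor d/2\rfloor+1$ (Example 3). We do not decide the intermediate range without the Lipschitz hypothesis.*
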